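\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}
\newtheorem{rmk}{Remark}
\newenvironment{prf}{\paragraph{Proof.}}{\hfill$\square$\medskip}

\newcommand\K{\mathbf{K}}
\newcommand\E{\mathbf{E}}
\newcommand\BT{\Sigma}
\newcommand\eps{\epsilon}
\newcommand\Step{\mathrm{Step}}
\newcommand\clip{\mathrm{clip}}
\newcommand\sgn{\mathrm{sgn}}

\begin{document}
\title{Derandomization under Space Constraints:\\ An Unconditional EL Theorem for Read-Once Verifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a resource bounded EL Theorem, with no hardness assumption and no halting term, for sets accepted by read-once branching programs. The program may be nonuniform and may choose its reading order adaptively. If it has size at most $S\geq n$ and accepts a fraction $\delta>0$ of the $n$-bit strings, then for every $\eps\in(0,1]$ it accepts a string with a description of length $(1+\eps)\log(1/\delta)+O((\eps^{-1}\log S)^8)$. Each bit of the string is decoded in time polynomial in $\eps^{-1}\log S$, without access to the program. This gives an explicit hitting set generator whose seed length has the optimal coefficient on $\log(1/\delta)$, up to $\eps$. For programs of unknown order, earlier generators lose a factor of at least $\log n$ in this term. We apply the theorem to constrained channels, formulas of small treewidth, planar formulas, and covering codes.
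\end{abstract}

\section{Introduction}

Many search problems have the following form. A verifier receives an instance and a candidate $x\in\BT^n$, and a uniformly random candidate is known to pass with some probability $\delta$, which is often exponentially small. We ask how short a description some solution must have, when the machine that expands the description is never shown the instance. Without resource bounds, the answer is given by a theorem of Epstein and Levin \cite{EL11,Levin16}.\\

\noindent\textbf{Theorem. (EL)} \textit{Every finite nonempty $D\subset\BT^*$ has a member $x$ with $\K(x)\leq-\log\mathbf{m}(D)+\mathbf{I}(D;\mathcal{H})$, up to a logarithmic term.}\\

Here $\K$ is prefix-free Kolmogorov complexity, $\mathbf{m}(D)$ is the algorithmic probability of $D$, and $\mathbf{I}(D;\mathcal{H})$ is the information about $D$ in the halting sequence. So unless the instance is informative about the halting problem, some solution has complexity at most about $\log(1/\delta)$. Epstein calls this use of the theorem \textit{derandomization}. The coefficient 1 on $\log(1/\delta)$ is essential to it. In applications $\log(1/\delta)$ is often a constant fraction of $n$, and a bound that loses a factor can exceed the trivial bound $n$.

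Epstein \cite{Epstein22} derived a polynomial time version from a theorem of Antunes and Fortnow \cite{AF09}. It covers all polynomial time verifiers and has error term $O(\log n)$. However, it assumes an unproved circuit lower bound, and it requires the instances to be uniformly computable. The hitting sets of Artemenko, Impagliazzo, Kabanets and Shaltiel \cite{AIKS16} give such a bound for nonuniform instances, again under an unproved assumption. One question left open in \cite{Epstein22} is whether there is an EL Theorem under space constraints.

We prove one in which both the verifier and the decoder have little memory, and which needs no assumption. The verifier may use unlimited time, consult the instance freely, and decide which bit of $x$ to read next from what it has seen. It has two restrictions: it reads each bit of $x$ at most once, and it has at most $S$ memory states. For a fixed instance, such a verifier is a \textit{read-once program} of size $S$. The following is Theorem \ref{thr:main}.\\

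\noindent\textbf{Theorem. (Read-Once EL)} \textit{Let $D\subseteq\BT^n$ have density $\delta>0$ and be accepted by a read-once program of size at most $S$, where $S\geq n$. For every $\eps\in(0,1]$, some $x\in D$ has a description of length}
$$(1+\eps)\log(1/\delta)+O\big((\eps^{-1}\log S)^8\big),$$
\textit{from which a fixed decoder computes any bit of $x$ in time and space polynomial in $\eps^{-1}\log S$. Given the program, such a description can be found in expected time $S^{O(1/\eps)}$.}\\

In terms of time bounded complexity, there is one polynomial $q$ such that, with $k=\log(1/\delta)$,
$$\min_{x\in D}\K^q(x)\leq k+O\big((k\log S)^{8/9}+\log^8S\big).$$
The leading term $k$ is optimal. Compared with \cite{Epstein22}, the class of verifiers is restricted and the error term is larger. In return the result is unconditional and holds for every instance. The difficulty lies in decoding quickly without the instance. A decoder that saw the program could find a solution by graph search, and a decoder with time exponential in $S$ could search for a short list that meets all the sets at once.

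The theorem can also be read as the construction of a hitting set generator, and the closest earlier results are of that kind. For programs that read their bits in a known order, Braverman, Cohen and Garg \cite{BCG18} and Hoza and Zuckerman \cite{HZ20} separated the dependence on $\delta$ from the dependence on $n$. The latter obtain seed length $O(\log S\log n+\log(1/\delta))$. For a fixed but unknown order, Forbes and Kelley \cite{FK18} obtain $O(\log(S/\delta)\log^2n)$, and Chen, Lyu, Tal and Wu \cite{CLTW23} extend their method to adaptive orders. These last two are pseudorandom generators, and they have shorter seeds than ours when $\delta$ is large. But they multiply $\log(1/\delta)$ by at least $\log n$, so they give no compression when $\delta=2^{-\Omega(n)}$. To our knowledge, even seed length $O(\log(1/\delta))+\mathrm{polylog}\,S$ was not known for unknown orders.

The proof starts, as in \cite{HZ20}, by cutting the program into pieces of moderate density. If the order is known, each piece can then be given its own short seed. If it is not, the decoder cannot tell which variables belong to which piece, and telling it may cost more than writing down the solution. We therefore move all variables together, along the polarizing random walk of Chattopadhyay, Hatami, Hosseini and Lovett \cite{CHHL19}. The encoder biases each step by the gradient of the logarithm of the acceptance probability. This is a discrete form of the F\"ollmer drift \cite{Lehec13}. A biased step is described by rejection sampling, in the spirit of \cite{HJMR10}. Coding a diffusion step by step in this way is known in data compression \cite{TSHM22}, where shared randomness is free.

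In our setting every random bit must be paid for, and two facts make this affordable. First, the desired law of a step is a product distribution. It can be sampled in the natural order of the variables, whatever order the verifier uses, so Nisan's generator can supply the randomness. Second, a step with bias vector $a$ costs about $\frac12\sum a_j^2$ nats to describe, and it raises the logarithm of the acceptance probability by the same amount on average, even though the step is only pseudorandom. The total cost therefore telescopes to $\log(1/\delta)$.

\subsection{Space Bounded Derandomization}

Section \ref{sec:channel} applies the theorem to channels whose allowed inputs are known only to the sender. Section \ref{sec:examples} proves three instances of derandomization. In the first two, the formula and the numbering of its variables are arbitrary. The \textit{graph} of a CNF formula joins two variables when they share a clause.\\

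\noindent\textbf{Theorem. (Space Bounded Derandomization)} \textit{There is a polynomial $q$ for which the following hold.}
\begin{enumerate}
\item \textit{A CNF formula with $n$ variables and $2^{n-k}$ solutions, whose graph has treewidth at most $w\geq1$, has a solution $x$ with}
$$\K^q(x)\leq k+O\big((kw\log n)^{8/9}+(w\log n)^8\big).$$
\item \textit{A CNF formula with $n$ variables and $2^{n-k}$ solutions, whose graph is planar, has a solution $x$ with}
$$\K^q(x)\leq k+O(n^{24/25}).$$
\item \textit{For fixed $\rho\in(0,1/2)$ and large $n$, there is a binary code, not necessarily linear, with a polynomial time encoder, rate at most $1-H(\rho)$, and covering radius at most $(\rho+n^{-1/10})n$. Here $H$ is the binary entropy function.}
\end{enumerate}

\subsection{Future Work}

We do not know whether the term $(k\log S)^{8/9}$ can be removed. Doing so would give explicit covering codes within a quasipolynomial factor of the sphere covering bound.

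Another direction is to let the verifier read a bit several times. This soon meets circuit lower bounds. Suppose that, for each fixed $w$, every satisfiable CNF of clause width $w$ had a solution with $\K^q(x)\leq\log(1/\delta)+o(n)$. The $\mathbf{coNP}$ set $\{x:\K^q(x)\geq n/2\}$ contains at least half of $\BT^n$, while any such CNF contained in it would have density at most $2^{-n/2+o(n)}$. Writing this set as a disjunction of such CNFs would then take $2^{n/2-o(n)}$ terms, for every $w$. We know of no depth three lower bound of this strength.

\section{Conventions}
\label{sec:conv}

We write $\BT=\{0,1\}$ and identify it with $\{1,-1\}$ in calculations. We assume $n\geq2$. The symbols $\log$ and $\ln$ denote binary and natural logarithms. The density of $D\subseteq\BT^n$ is $|D|/2^n$. For $x\in\BT^n$, $\K^t(x)$ is the length of a shortest program on which a fixed efficient universal machine prints $x$ within $t(n)$ steps. We set $\sgn(0)=1$.

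\begin{dff}[Read-Once Program]
A read-once program is a directed acyclic graph with a start vertex, an accepting sink and a rejecting sink. Every vertex $v$ other than the sinks is labelled by one of $n$ variables and has two outgoing edges. They lead to vertices $v^+$ and $v^-$, one for each value of the variable. No variable labels two vertices of one directed path. The size is the number of vertices.
\end{dff}

Fixing or negating variables turns a read-once program into another of the same size. An \textit{ordered program of width $w$} reads its input from left to right and has at most $w$ states at each position.

We identify a function on $\{1,-1\}^n$ with its multilinear polynomial $P=\sum_\alpha\hat P(\alpha)y^\alpha$, where $y^\alpha=\prod_{j\in\alpha}y_j$. Its homogeneous part of degree $d$ is $P^{=d}$. Norms $\|P\|_p$ and inner products $\langle P,P'\rangle$ refer to the uniform distribution. A program $f$ is identified with the indicator of the set it accepts. For $x\in[-1,1]^n$, the value $f(x)\in[0,1]$ is then the probability of acceptance when the input bits are independent with means $x_j$. In particular $f(0)$ is the density. We use two standard results.

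\begin{lmm}[Hypercontractivity, {\cite[Chapter 9]{ODonnell14}}]
\label{lmm:hyper}
For $0\leq\rho\leq1$, $\sum_d\rho^d\|P^{=d}\|_2^2\leq\|P\|_{1+\rho}^2$. If $P$ has degree at most $d$ and $p\geq2$, then $\|P\|_p\leq(p-1)^{d/2}\|P\|_2$.
\end{lmm}

\begin{lmm}[Nisan \cite{Nisan92}]
\label{lmm:nisan}
For all $T,w,\gamma$ there is a generator with $T$ output bits and seed length $O(\log T\cdot\log(wT/\gamma))$ that changes the acceptance probability of every ordered program of width $w$ by at most $\gamma$. Each output bit is computable from its position and the seed in time polynomial in the seed length.
\end{lmm}

In Lemmas \ref{lmm:cut}--\ref{lmm:step} we fix $S\geq n$ and a power of four $b$ with $c_0\log S\leq b\leq n$. Here $c_0$ is a sufficiently large absolute constant, so that $b$ is large and $b\leq n\leq S\leq e^{b/100}$. We put
$$\eta=b^{-3/2},\qquad\theta=\frac{1}{nb^4},\qquad\zeta=e^{-b^2},\qquad R=30b^4.$$
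In estimates stated in terms of $b$, the constants in $O(\cdot)$ are absolute and do not grow with $c_0$.

\section{Read-Once Programs}

This section proves the two properties of read-once programs that we need. The first is the milestone argument of Hoza and Zuckerman \cite{HZ20}, with an account of how much density is lost.

\begin{lmm}
\label{lmm:cut}
Let $f$ be a read-once program of size at most $S$ with $f(0)=\delta>0$. There are read-once programs $f_1,\dots,f_m$ of size at most $S$, reading pairwise disjoint sets of variables $V_1,\dots,V_m$, such that $f$ accepts every string accepted by all the $f_i$, and
$$m\leq\min\Big\{n,\,1+\frac2b\ln\frac1\delta\Big\},\qquad f_i(0)\geq e^{-b},\qquad\prod_if_i(0)\geq\delta S^{-m}.$$
\end{lmm}

\begin{prf}
Let $p(v)$ be the probability of acceptance from the vertex $v$. It is the average of $p(v^+)$ and $p(v^-)$, so $p$ at most doubles along an edge. Let $v_0$ be the start vertex. Suppose $v_{i-1}$ is defined, has $p(v_{i-1})>0$, and is not the accepting sink. Call $v$ a \textit{milestone} if it is the accepting sink or $p(v)\geq e^{b/2}p(v_{i-1})$. Let $\pi(v)$ be the probability that $v$ is the first milestone met by a random computation from $v_{i-1}$. Every accepting computation meets a milestone, and afterwards reads only new variables. Hence
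$$p(v_{i-1})=\sum_v\pi(v)p(v).$$
Choose $v_i$ with $\pi(v_i)p(v_i)\geq p(v_{i-1})/S$. Let $f_i$ accept when $v_i$ is the first milestone of the computation from $v_{i-1}$. As a program, $f_i$ keeps the vertices that precede $v_i$ on such computations. Edges into $v_i$ go to the accepting sink, and all other edges leaving these vertices go to the rejecting sink.

The vertex $v_i$ has a predecessor that is not a milestone, so $p(v_i)\leq2e^{b/2}p(v_{i-1})$. Thus $f_i(0)=\pi(v_i)\geq e^{-b/2}/(2S)\geq e^{-b}$. The construction ends when $v_m$ is the accepting sink. Every stage but the last multiplies $p$ by at least $e^{b/2}$, so $m\leq1+\frac2b\ln\frac1\delta$. Multiplying the inequalities that define the $v_i$ gives $\prod_if_i(0)\geq\delta S^{-m}$.

A vertex of $f_i$ and a vertex of a later $f_{i'}$ lie on one directed path of $f$. So the sets $V_i$ are disjoint, and since they are nonempty, $m\leq n$. A string accepted by all the $f_i$ leads $f$ through $v_0,\dots,v_m$.
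\end{prf}

The second property controls the terms of high degree. It follows from the decomposition of Forbes and Kelley \cite{FK18}; see \cite{CLTW23} for adaptive orders. We include the short proof.

\begin{lmm}
\label{lmm:high}
Let $f$ be a read-once program of size at most $S$. There are at most $S$ multilinear polynomials $H_u$ in the variables of $f$, each homogeneous of degree $b$ with $\|H_u\|_2\leq1$, such that for all $y\in\{1,-1\}^n$,
$$\Big|\sum_{d\geq b}\eta^df^{=d}(y)\Big|\leq\eta^b\sum_u|H_u(y)|.$$
\end{lmm}

\begin{prf}
Write $y_u$ for the variable at the vertex $u$. Let $P_u$ be the indicator of reaching $u$, and $A_u$ the indicator of acceptance from $u$. The polynomial $f$ is a sum, over accepting paths, of products of factors $(1\pm y_u)/2$. Expand each product, and call a vertex \textit{marked} in a term if the term takes $\pm y_u/2$ there. Labels on a path are distinct, so the degree of a term is its number of marks. Grouping the terms of degree at least $b$ by their $b$th marked vertex $u$ gives the polynomial identity
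$$\sum_{d\geq b}f^{=d}=\sum_uH_u\cdot\frac{A_{u^+}-A_{u^-}}{2},\qquad H_u=y_uP_u^{=b-1}.$$
We have $\|H_u\|_2\leq\|P_u\|_2\leq1$. Evaluate the identity at $\eta y$. There $H_u(\eta y)=\eta^bH_u(y)$, and $A_{u^+}$ and $A_{u^-}$ lie in $[0,1]$.
\end{prf}

\section{Describing a Biased String}

This section shows how to describe a string that looks, to all parity tests, like a sample from a product distribution. The decoder does not know the distribution. Put $N=2^{4b^2}$ and $Q=2n/\theta+1$. Let $\mathcal{N}$ be the generator of Lemma \ref{lmm:nisan} with $nN$ output bits, for width $8Q$ and error $\zeta/4$. Its seed length is $O(b^4)$, and $\log Q=O(\log n)$.

\begin{dff}[Record]
A record consists of a seed for $\mathcal{N}$, a partition of $\{1,\dots,n\}$ into intervals, and an index $J_I\in\{1,\dots,N\}$ for each interval $I$. It describes a string $Y\in\{1,-1\}^n$ as follows. For $I=\{u+1,\dots,u'\}$, cut the output bits $uN+1,\dots,u'N$ of $\mathcal{N}$ into $N$ consecutive rows of length $|I|$. The restriction of $Y$ to $I$ is row number $J_I$.
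\end{dff}

\begin{dff}
A random string $Y$ follows a vector $a\in[-\eta,\eta]^n$ if there is a vector $\beta$ with $|\beta_j|\leq|a_j|$ and $|\beta_j-a_j|\leq\theta$ for all $j$, such that $|\E Y^\alpha-\beta^\alpha|\leq\zeta$ for all $\alpha\subseteq\{1,\dots,n\}$.
\end{dff}

\begin{lmm}
\label{lmm:record}
Let $a\in[-\eta,\eta]^n$ and $A=\sum_ja_j^2$. There is a random record with at most $A/b+1$ intervals such that
\begin{enumerate}
\item its string $Y$ follows $a$,
\item $\E\sum_I\ln J_I\leq(1+\eta^2)A/2+O((A/b+1)\log n)$,
\item with probability at least $1-e^{-b}$, all its indices are at most $2^{9b}$.
\end{enumerate}
\end{lmm}

\begin{prf}
For an integer $c$ let
$$\beta(c)=\frac{(1+\theta)^c-1}{(1+\theta)^c+1}=\tanh\Big(\frac c2\ln(1+\theta)\Big).$$
This function is odd and increasing, its consecutive values differ by less than $\theta$, and $\beta(1/\theta)\geq1/3>\eta$. Round each $a_j$ towards zero to a value $\beta_j=\beta(c_j)$, with $|c_j|\leq1/\theta$. Form the intervals from left to right, closing an interval as soon as its sum of $a_j^2$ reaches $b$. There are at most $A/b+1$ of them.

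On an interval $I$, the product distribution with means $\beta_j$ has density $\nu_I(y)=\prod_{j\in I}(1+\beta_jy_j)$ with respect to the uniform distribution. We have $\|\nu_I\|_2\leq e^{(b+1)/2}\leq e^b$. Since $1+\beta_jy_j$ is proportional to $(1+\theta)^{c_jy_j/2}$, this density depends only on the integer
$$\lambda_I(y)=\sum_{j\in I}c_jy_j,$$
which takes at most $Q$ values. Let $P_I$ and $U_I$ be the laws of $\lambda_I$ under $\nu_I$ and under the uniform distribution.\\

\noindent\textit{Construction of the record.} Draw a uniform seed, and independently draw a target $t_I\sim P_I$ for each interval. Let $J_I$ be the first row on which $\lambda_I=t_I$, and let $J_I=N$ if there is none. The targets are not part of the record.\\

We first analyze this construction with uniform bits in place of the output of $\mathcal{N}$. By Cauchy--Schwarz, $P_I(t)\leq e^b\sqrt{U_I(t)}$. Also $\sqrt u(1-u)^M\leq M^{-1/2}$ for $u\in[0,1]$. So the probability that some interval has no match in its first $M$ rows is at most
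\begin{equation}
\label{eq:miss}
\sum_I\sum_tP_I(t)(1-U_I(t))^M\leq nQe^bM^{-1/2}.
\end{equation}
This is at most $\zeta/4$ for $M=N$, and at most $e^{-b}/2$ for $M=2^{9b}$.

A first matching row is uniform on $\{\lambda_I=t_I\}$, which is the conditional law of $\nu_I$ given $t_I$. With infinitely many rows, $Y$ would therefore have independent bits with means $\beta_j$. By (\ref{eq:miss}), with $N$ rows we have $|\E Y^\alpha-\beta^\alpha|\leq\zeta/2$.

Given $t_I=t$, the mean of $J_I$ is at most $1/U_I(t)$. By Jensen's inequality,
$$\E\ln J_I\leq\sum_tP_I(t)\ln\frac{P_I(t)}{U_I(t)}+\sum_tP_I(t)\ln\frac1{P_I(t)}.$$
The second sum is at most $\ln Q$. The first is the relative entropy of $\nu_I$ from the uniform distribution, which is
$$\sum_{j\in I}\sum_{r\geq1}\frac{\beta_j^{2r}}{2r(2r-1)}\leq\frac{1+\eta^2}{2}\sum_{j\in I}a_j^2.$$

Now use the output of $\mathcal{N}$, and fix the targets. The parity $Y^\alpha$ is computed by an ordered program of width $8Q$. The program stores the partial sum of $\lambda_I$ on the current row, the parity of that row on $\alpha$, whether the current interval already has a match, and the parity on $\alpha$ of the rows selected so far. Hence $\E Y^\alpha$ changes by at most $\zeta/2$, which proves part 1.

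The events $J_I\geq2^i$ and $\max_IJ_I>2^{9b}$ are decided within the same width. This proves part 3. It also shows that $\E\lfloor\log J_I\rfloor=\sum_{i=1}^{4b^2}\Pr[J_I\geq2^i]$ changes by at most $b^2\zeta\leq1$, which proves part 2.
\end{prf}

\section{Read-Once EL Theorem}

The decoder will start at $0\in[-1,1]^n$, take $R$ steps, and output the signs of the point it reaches. The step is that of \cite{CHHL19}. For $x\in[-1,1]^n$ and $y\in\{1,-1\}^n$, let
$$\Step(x,y)_j=x_j+\eta(1-|x_j|)y_j.$$
This point again lies in $[-1,1]^n$. If $f$ is a program with $f(x)>0$, its \textit{drift} at $x$ is the vector with entries
$$a_j=\eta(1-|x_j|)\,\frac{\partial_jf(x)}{f(x)}.$$
Moving $x_j$ by $\pm(1-|x_j|)$ keeps $f$ nonnegative, so $|a_j|\leq\eta$.

\subsection{One Step}

Let $\clip(u)$ be the point of $[-1/2,1/2]$ nearest to $u$. In the next lemma, part 2 says that the gain of a step matches its cost in Lemma \ref{lmm:record}. Part 3 will keep the acceptance probability from becoming small, and part 4 will drive the walk to a vertex of the cube.

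\begin{lmm}
\label{lmm:step}
Let $f$ be a read-once program of size at most $S$ with set of variables $V$, and let $x\in[-1,1]^n$ have $f(x)\geq e^{-2b}$. Let $Y$ follow a vector $a$ that agrees on $V$ with the drift of $f$ at $x$. Put
$$x'=\Step(x,Y),\qquad W=\sum_{j\in V}a_j^2,\qquad\Delta=\clip\Big(\frac{f(x')}{f(x)}-1\Big).$$
Then
\begin{enumerate}
\item $\Pr[f(x')\neq(1+\Delta)f(x)]\leq e^{-2b}$,
\item $\E\ln(1+\Delta)=W/2\pm O(b^{-4})$,
\item $\E[1/(1+\Delta)]=1\pm O(b^{-4})$,
\item $\E\big[\sqrt{1-|x'_j|}\,/(1+\Delta)\big]\leq(1-\eta^2/10)\sqrt{1-|x_j|}$ for each $j\in V$.
\end{enumerate}
\end{lmm}

\begin{prf}
Let $F(y)$ be the value of $f$ at the point with coordinates $x_j+(1-|x_j|)y_j$. By multilinearity, $F$ is the average of the programs obtained from $f$ by fixing each variable $j$ to $\sgn(x_j)$ independently with probability $|x_j|$. It has values in $[0,1]$ and mean $f(x)$. We have
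$$\frac{f(\Step(x,y))}{f(x)}=1+\sum_{d\geq1}g_d(y),\qquad g_d=\frac{\eta^dF^{=d}}{f(x)},\qquad g_1=\sum_{j\in V}a_jy_j.$$
Split the sum into the low part $h=\sum_{1\leq d<b}g_d$ and the high part $\tau=\sum_{d\geq b}g_d$. Thus $\Delta=\clip(h(Y)+\tau(Y))$.\\

\noindent\textit{Norms.} Apply Lemma \ref{lmm:hyper} to $F$ with $\rho=1/(4b)$. Since $\|F\|_{1+\rho}^2\leq f(x)^{2/(1+\rho)}$,
$$\sum_d(4b)^{-d}\,\frac{\|F^{=d}\|_2^2}{f(x)^2}\leq f(x)^{-2\rho}\leq e.$$
As $\eta\sqrt b=1/b$, this and the second part of Lemma \ref{lmm:hyper} give
\begin{equation}
\label{eq:levels}
\|g_d\|_2\leq2(2/b)^d,\qquad\|g_d\|_p\leq2(2\sqrt p/b)^d\quad(p\geq2).
\end{equation}
In particular $W\leq16/b^2$. Writing $h=g_1+h'$, we get
\begin{equation}
\label{eq:h}
\|g_1\|_{16}=O(b^{-1}),\qquad\|h'\|_{16}=O(b^{-2}).
\end{equation}
Let $\beta$ be the vector witnessing that $Y$ follows $a$. Write $\nu=\prod_{j\in V}(1+\beta_jy_j)=1+\nu_1+\nu'$, where $\nu_1$ is the linear part. Since $\|\nu^{=d}\|_2^2\leq W^d/d!$,
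\begin{equation}
\label{eq:nu}
\|\nu\|_2\leq2,\qquad\|\nu_1\|_2=O(b^{-1}),\qquad\|\nu'\|_2=O(b^{-2}).
\end{equation}

Suppose $P$ is a function of the variables in $V$ with $\sum_\alpha|\hat P(\alpha)|\leq n^{8b}$. Then
\begin{equation}
\label{eq:transfer}
|\E P(Y)-\langle\nu,P\rangle|\leq\zeta n^{8b}\leq e^{-b^2/2}.
\end{equation}
The sum of absolute coefficients is submultiplicative. It is at most $n^d$ for $g_d$ and at most $n^b$ for $h$, because $|\hat F(\alpha)|\leq f(x)$. It is at most $n^b$ for the polynomials $H_u$ of Lemma \ref{lmm:high}. So (\ref{eq:transfer}) applies to all the products used below.\\

\noindent\textit{The high part.} Apply Lemma \ref{lmm:high} to each of the programs whose average is $F$. By (\ref{eq:transfer}) and Lemma \ref{lmm:hyper}, each resulting $H_u$ satisfies
$$\E H_u(Y)^2\leq\|\nu\|_2\|H_u\|_4^2+1\leq2\cdot3^b+1\leq4^b.$$
Averaging over the programs and dividing by $f(x)$,
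\begin{equation}
\label{eq:tau}
\E|\tau(Y)|\leq e^{2b}S(2\eta)^b\leq e^{-3b}.
\end{equation}

\noindent\textit{The tail of the low part.} For $1\leq d<b$ let $p=2\lceil b/d\rceil$. Then $p\leq2b$ and $2b\leq dp\leq4b$. By (\ref{eq:levels}), $\|g_d\|_{2p}\leq(8/\sqrt b)^d$. Markov's inequality and (\ref{eq:transfer}) give
$$\Pr\big[|g_d(Y)|>4^{-d}\big]\leq4^{dp}\Big(\|\nu\|_2\|g_d\|_{2p}^p+e^{-b^2/2}\Big)\leq2(32/\sqrt b)^{2b}+4^{4b}e^{-b^2/2}.$$
Since $\sum_{d\geq1}4^{-d}=1/3$, a union bound yields
\begin{equation}
\label{eq:tail}
\Pr[|h(Y)|>1/3]\leq e^{-6b}.
\end{equation}
By (\ref{eq:tau}) and (\ref{eq:tail}), $|h(Y)+\tau(Y)|$ exceeds $1/2$ with probability at most $e^{-6b}+6e^{-3b}$. This proves part 1.\\

\noindent\textit{Moments.} We use (\ref{eq:h}), (\ref{eq:nu}), H\"older's inequality, and the orthogonality of different degrees. The functions $\nu_1g_1^2$ and $g_1^3$ are odd, so they have mean zero. Also $\langle\nu_1,g_1\rangle=\sum_{j\in V}\beta_ja_j$ is within $n\theta=b^{-4}$ of $W$. Therefore
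\begin{align*}
\langle\nu,h\rangle&=\langle\nu_1,g_1\rangle+\langle\nu',h'\rangle=W\pm O(b^{-4}),\\
\langle\nu,h^2\rangle&=W+\|h'\|_2^2+\langle\nu_1,h^2-g_1^2\rangle+\langle\nu',h^2\rangle=W\pm O(b^{-4}),\\
\langle\nu,h^3\rangle&=\langle\nu-1,g_1^3\rangle+\langle\nu,h^3-g_1^3\rangle=\pm O(b^{-4}),\\
\langle\nu,h^4\rangle&=O(b^{-4}),\\
\langle\nu,y_jh\rangle&=a_j+\langle\nu-1,y_jh\rangle=a_j\pm O(b^{-2})\qquad(j\in V).
\end{align*}
By (\ref{eq:transfer}), the same estimates hold for expectations over $Y$.

To pass from $h$ to $\Delta$, let $p\in\{1,2,3,4\}$. The map $u\mapsto\clip(u)^p$ is 1-Lipschitz, and $\E h(Y)^{2p}\leq1$ by (\ref{eq:h})--(\ref{eq:transfer}). By Cauchy--Schwarz,
$$\E|\Delta^p-h(Y)^p|\leq\E|\tau(Y)|+\Pr[|h(Y)|>1/2]^{1/2}\leq2e^{-3b}.$$
So $\E\Delta$ and $\E\Delta^2$ are both $W\pm O(b^{-4})$, while $\E\Delta^3$ and $\E\Delta^4$ are $\pm O(b^{-4})$, and $\E[Y_j\Delta]=a_j\pm O(b^{-2})$. On $[-1/2,1/2]$ we have
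$$\ln(1+u)=u-\frac{u^2}2+\frac{u^3}3\pm O(u^4),\qquad\frac1{1+u}=1-u+u^2-u^3\pm O(u^4).$$
Parts 2 and 3 follow.\\

\noindent\textit{Part 4.} Let $s=\sgn(x_j)$. Then $1-|x'_j|\leq1-sx'_j=(1-|x_j|)(1-\eta sY_j)$. Write $\sqrt{1-\eta sY_j}=B_0-B_1sY_j$, where
$$B_0=\frac{\sqrt{1+\eta}+\sqrt{1-\eta}}2\leq1-\frac{\eta^2}8,\qquad0\leq B_1=\frac{\sqrt{1+\eta}-\sqrt{1-\eta}}2\leq\eta.$$
The moment estimates give
$$\E\Big[\frac{Y_j}{1+\Delta}\Big]=\E Y_j-\E[Y_j\Delta]\pm O(\E\Delta^2)=\beta_j-a_j\pm O(b^{-2})=\pm O(b^{-2}).$$
Together with part 3,
$$\E\Big[\frac{\sqrt{1-\eta sY_j}}{1+\Delta}\Big]\leq1-\frac{\eta^2}8+O(b^{-7/2})\leq1-\frac{\eta^2}{10},$$
because $\eta^2=b^{-3}$ and $b$ is large.
\end{prf}

\subsection{The Whole Walk}

\begin{thr}[Read-Once EL]
\label{thr:main}
There is a deterministic decoder with the following property. Let $\eps\in(0,1]$ and $S\geq n$. Let $D\subseteq\BT^n$ have density $\delta>0$ and be accepted by a read-once program of size at most $S$. Then there are $z\in D$ and a description of length at most
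$$(1+\eps)\log(1/\delta)+O\big((\eps^{-1}\log S)^8\big)$$
such that the decoder, given $j$ and random access to the description, outputs $z_j$ in time polynomial in $\eps^{-1}\log S$. A zero error randomized algorithm finds such a description from the program in expected time $S^{O(1/\eps)}$.
\end{thr}

\begin{prf}
Let $k=\log(1/\delta)$, and let $b$ be the least power of four with $b\geq c_0\eps^{-1}\log S$. If $b>n$, we find a member of $D$ by graph search and write it out in full. So assume $b\leq n$.\\

\noindent\textit{The decoder.} A description consists of $n$, $b$, and $R$ records, with strings $Y^1,\dots,Y^R$. It defines
$$x^0=0,\qquad x^r=\Step(x^{r-1},Y^r),\qquad z_j=\sgn(x^R_j).$$
Each index $J_I$ is written in $\lfloor\log J_I\rfloor+1$ bits. We store a table of pointers to the records. For each record we store a sorted table of its interval endpoints, with pointers to the indices. Each table entry takes $O(\log n)$ bits. So the description has length
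\begin{equation}
\label{eq:length}
O(Rb^4)+\sum_{r=1}^R\sum_I\big(\log J_I+O(\log n)\big),
\end{equation}
where the inner sum is over the intervals of the $r$th record.

To compute $z_j$, the decoder finds the interval containing $j$ in each record by binary search. It reads the index and the seed, and computes one output bit of $\mathcal{N}$, which is $Y^r_j$. The $j$th coordinate of the walk depends only on these $R$ bits. Since $\eta$ is a power of two, this coordinate is a dyadic rational with $O(R\log b)$ bits. The time is polynomial in $b$.\\

\noindent\textit{The encoder.} Let $f_1,\dots,f_m$ and $V_1,\dots,V_m$ be given by Lemma \ref{lmm:cut}, and put $M_i^0=f_i(0)$. In round $r$, let $a$ be the vector that agrees on each $V_i$ with the drift of $f_i$ at $x^{r-1}$, and is zero elsewhere. Put $A_r=\sum_ja_j^2$. Draw the $r$th record by Lemma \ref{lmm:record}, with fresh randomness. Let
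$$\Delta_i=\clip\Big(\frac{f_i(x^r)}{f_i(x^{r-1})}-1\Big),\qquad M_i^r=(1+\Delta_i)M_i^{r-1}.$$
The run \textit{stops} after round $r$ if one of the following occurs.
\begin{enumerate}
\item[(a)] $M_i^r\neq f_i(x^r)$ for some $i$.
\item[(b)] $M_i^r<e^{-2b}$ for some $i$.
\item[(c)] Some index of the record exceeds $2^{9b}$.
\end{enumerate}
After a stop no more records are drawn, the values $M_i$ stay fixed, and later $A_r$ are zero. Every round that is carried out begins with $M_i^{r-1}=f_i(x^{r-1})\geq e^{-2b}$. So Lemma \ref{lmm:step} applies to each $f_i$ in that round, conditionally on the earlier rounds.\\

\noindent\textit{The run rarely stops.} By part 1 of Lemma \ref{lmm:step}, (a) occurs with probability at most $Rne^{-2b}$. By part 3 of Lemma \ref{lmm:record}, (c) occurs with probability at most $Re^{-b}$. By part 3 of Lemma \ref{lmm:step},
$$\E[1/M_i^R]\leq e^b\big(1+O(b^{-4})\big)^R=O(e^b).$$
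If (b) occurs for $i$, then $1/M_i^R>e^{2b}$. By Markov's inequality, (b) occurs with probability $O(ne^{-b})$.\\

\noindent\textit{The output is in $D$.} For $j\in V_i$, let $\Psi_j^r$ be zero if the run has stopped by the end of round $r$, and $\sqrt{1-|x^r_j|}/M_i^r$ otherwise. By part 4 of Lemma \ref{lmm:step},
$$\E\Psi_j^R\leq e^b(1-\eta^2/10)^R\leq e^{-2b}.$$
So all $\Psi_j^R$ are at most $e^{-b}$, except with probability $ne^{-b}$. Suppose this holds and the run has not stopped. Then $1-|x^R_j|\leq e^{-2b}f_i(x^R)$ for $j\in V_i$. The partial derivatives of $f_i$ are at most 1 in absolute value on $[-1,1]^n$, so
$$|f_i(z)-f_i(x^R)|\leq\sum_{j\in V_i}(1-|x^R_j|)\leq ne^{-2b}f_i(x^R)<f_i(x^R).$$
Thus $f_i(z)>0$, and hence $f_i(z)=1$. This holds for every $i$, so $z\in D$. Altogether, with probability at least $1-e^{-b/2}$ the run does not stop and describes a member of $D$.\\

\noindent\textit{The description is short.} Sum part 2 of Lemma \ref{lmm:step} over all pieces and rounds. As $Rb^{-4}=30$,
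$$\E\sum_r\frac{A_r}2\leq\E\sum_i\ln\frac{M_i^R}{M_i^0}+O(m).$$
We always have $M_i^R\leq3/2$, since $M_i\leq1$ before the last round that is carried out. By Lemma \ref{lmm:cut},
$$\E\sum_r\frac{A_r}2\leq\ln\frac1\delta+O(m\log S)\leq k\ln2+O\big((k/b+1)\log S\big).$$
In particular $\E\sum_rA_r=O(k+b)$, so the expected total number of intervals is $O(k/b+R)$. Consider the quantity (\ref{eq:length}), summed over the records that are drawn. By part 2 of Lemma \ref{lmm:record}, its mean is at most
$$\Lambda=k+O\Big(\frac{k\log S}{b}+b^8\Big).$$
By Markov's inequality, it is at most $(1+1/b)\Lambda$ with probability at least $1/(b+1)$. So with probability at least $1/(b+1)-e^{-b/2}\geq1/(2b)$, the run produces a description of a member of $D$ of length at most $(1+1/b)\Lambda$. For $c_0$ large enough, this length is at most $(1+\eps)k+O(b^8)$, which is the claimed bound.\\

\noindent\textit{The time of the encoder.} The pieces $f_i$, their values and their derivatives are computed vertex by vertex, in exact arithmetic and in time polynomial in $S$. A target $t_I$ is drawn by sampling independent bits with the rational means $\beta_j$ and evaluating $\lambda_I$. By rule (c), at most $2^{9b}$ rows per interval have to be inspected. So a run takes expected time $2^{O(b)}=S^{O(1/\eps)}$. The encoder computes $\delta$, checks the length of the description and the membership of $z$ in $D$, and repeats until both checks pass. The expected number of runs is at most $2b$.
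\end{prf}

\begin{cor}
\label{cor:K}
There is a polynomial $q$ such that every $D\subseteq\BT^n$ of density $2^{-k}$ that is accepted by a read-once program of size at most $S$, where $S\geq n$, satisfies
$$\min_{x\in D}\K^q(x)\leq k+O\big((k\log S)^{8/9}+\log^8S\big).$$
\end{cor}

\begin{prf}
Apply Theorem \ref{thr:main} with $\eps=1$ if $k\leq\log^8S$, and with $\eps=(k^{-1}\log^8S)^{1/9}$ otherwise. In its proof, either the string is written in full or $b\leq n$. So all $n$ bits are decoded within a fixed polynomial in $n$. Making the description self-delimiting costs $O(\log n)$ bits.
\end{prf}

\begin{cor}[Hitting Sets]
\label{cor:hsg}
For all $S\geq n$ and $\eps,\delta\in(0,1]$ there is an explicit $G:\BT^s\rightarrow\BT^n$, with
$$s\leq(1+\eps)\log(1/\delta)+O\big((\eps^{-1}\log S)^8\big),$$
whose range meets every set of density at least $\delta$ that is accepted by a read-once program of size at most $S$. Each output bit is computable in time polynomial in $\eps^{-1}\log S$, given random access to the seed. Given such a program, a seed with an accepted output can be found in expected time $S^{O(1/\eps)}$.
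\end{cor}

\begin{prf}
Pad descriptions to length $s$. Let $G$ run the decoder under its time bound, and output 0 if it does not finish.
\end{prf}

\begin{rmk}
The leading term cannot be lowered, even without a time bound. The strings that begin with a fixed incompressible word of length $k$ have density $2^{-k}$ and are accepted by a read-once program of size $k+2$. All of them have $\K(x)\geq k-O(\log(k+2))$.
\end{rmk}

\section{Constrained Channels}
\label{sec:channel}

In the naive sender setting of \cite{Epstein22}, only the receiver knows the channel. Here the roles are reversed, and the channel changes with every use. Before the $i$th use, Alice is shown a program for a set $D_i\subseteq\BT^n$, and she must transmit a member of $D_i$. Bob sees the transmitted strings and is told nothing about the sets. When the $D_i$ are subcubes, this is the memory with defective cells of Kuznetsov and Tsybakov \cite{KT74}. The following theorem combines Corollary \ref{cor:hsg} with the standard device of backward decoding.

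\begin{thr}[Naive Receiver]
Let $s$ be the seed length in Corollary \ref{cor:hsg}, and suppose $s<n$. Suppose each of $D_1,\dots,D_T$ has density at least $\delta$ and is given by a read-once program of size at most $S$. Using $s$ bits in total on a noiseless side channel, Alice can send any $T(n-s)$ bits to Bob with no error. Per use, Alice takes expected time $S^{O(1/\eps)}$ and Bob takes time polynomial in $n$.
\end{thr}

\begin{prf}
Split the message into words $w_1,\dots,w_T$ of length $n-s$, and let $p_0=0^s$. At use $i$, let $u_i$ be the concatenation $p_{i-1}w_i$. The set $\{x:x\oplus u_i\in D_i\}$ has the same density and program size as $D_i$. Alice finds a seed $p_i$ for which $x_i=G(p_i)\oplus u_i$ lies in $D_i$, and transmits $x_i$. At the end she sends $p_T$ on the side channel. For $i=T,\dots,1$, Bob computes $u_i=x_i\oplus G(p_i)$, which gives him $w_i$ and $p_{i-1}$.
\end{prf}

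If the densities equal $\delta$, each use carries at most $n-\log(1/\delta)$ bits, even when Bob knows the sets. So his ignorance costs at most $\eps\log(1/\delta)+O((\eps^{-1}\log S)^8)$ bits per use.

\section{Space Bounded Derandomization}
\label{sec:examples}

We now prove the three examples from the introduction. Throughout, $q$ is the polynomial of Corollary \ref{cor:K}.

\subsection{{\sc Treewidth-Sat}}

\begin{thr}
Let $\Phi$ be a CNF formula with $n$ variables and $2^{n-k}$ solutions, whose graph has treewidth at most $w\geq1$. Then $\Phi$ has a solution $x$ with
$$\K^q(x)\leq k+O\big((kw\log n)^{8/9}+(w\log n)^8\big).$$
\end{thr}

\begin{prf}
A graph with $n$ vertices and treewidth at most $w$ has a path decomposition with bags of size $O(w\log n)$ \cite{KS93}. The verifier goes through the bags in order. It reads each variable in the first bag that contains it, and remembers its value until the last such bag. The variables of a clause form a clique, so they lie together in some bag, where the clause is checked. This is a read-once program with $\log S=O(w\log n)$. Apply Corollary \ref{cor:K}.
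\end{prf}

\subsection{{\sc Planar-Sat}}

A planar formula can have treewidth of order $\sqrt n$, which is too large for the previous theorem. It is enough, however, to recognize a large subset of the solutions.

\begin{thr}
Let $\Phi$ be a CNF formula with $n$ variables and $2^{n-k}$ solutions, whose graph is planar. Then $\Phi$ has a solution $x$ with
$$\K^q(x)\leq k+O(n^{24/25}).$$
\end{thr}

\begin{prf}
Let $r=\lceil n^{2/25}\rceil$. By the theorem of Lipton and Tarjan \cite{LT80}, there is a set $X$ of $O(n/\sqrt r)$ variables whose removal leaves components of size at most $r$. Choose the assignment to $X$ that extends to the most solutions, and let $D$ be the set of these solutions. Its density is $2^{-k'}$, where $k'\leq\min\{n,k+|X|\}$.

The verifier first checks the values on $X$. It then reads the components one at a time. The variables of a clause that are outside $X$ lie in one component, so only the current component has to be remembered. Thus $\log S=O(r)$. By Corollary \ref{cor:K}, some $x\in D$ has
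$$\K^q(x)\leq k+O\big(n/\sqrt r+(nr)^{8/9}+r^8\big)=k+O(n^{24/25}).$$
\end{prf}

\subsection{{\sc Covering-Codes}}

A code has covering radius at most $d$ if it meets every Hamming ball of radius $d$. If $B(n,d)$ is the size of such a ball, the code needs at least $2^n/B(n,d)$ words. Potukuchi and Zhang \cite{PZ19} construct linear codes of rate $1-H(\rho)$ and relative covering radius $\rho+\tilde O(1/\log n)$, and they ask for explicit codes with relative radius $\rho+n^{-\Omega(1)}$. We obtain these parameters, with codes that need not be linear. This example uses only programs of known order, but it depends on the coefficient 1.

\begin{thr}
For all $d\leq n$ there is a map $G:\BT^s\rightarrow\BT^n$, computable in time polynomial in $n$, whose range has covering radius at most $d$, with
$$s\leq n-\log B(n,d)+O\big((n\log n)^{8/9}\big).$$
In particular, for fixed $\rho\in(0,1/2)$ and large $n$, covering radius $(\rho+n^{-1/10})n$ is achieved at rate at most $1-H(\rho)$.
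\end{thr}

\begin{prf}
Every ball of radius $d$ has density $B(n,d)/2^n$. It is accepted by a read-once program of size $O(n^2)$ that counts the disagreements with the center. Apply Corollary \ref{cor:hsg} with $\eps=\min\{1,(n^{-1}\log^8n)^{1/9}\}$. For the second statement take $d=\lfloor(\rho+n^{-1/10})n\rfloor$. Then
$$\log B(n,d)\geq nH(d/n)-O(\log n)\geq nH(\rho)+\Omega(n^{9/10}),$$
where the last constant depends on $\rho$. For large $n$ this gain exceeds the error term.
\end{prf}

\end{document}
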